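\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}

\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Id}{\mathrm{Id}}

\title{A Short Proof of the Approximation Bounds for Minimum Cost
Input-Output Selection in Structured Systems with Complete Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the cheapest choice of inputs and outputs that leaves a
structured system with $n$ states free of structurally fixed modes, when costs
are non-negative and every output may be fed back to every input. Moothedath,
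Chaporkar and Belur showed that two greedy covers and one matching give an
order optimal approximation. We give a short proof that starts from the
definition of a fixed mode. A determinant deals with the mode at zero. A
parameter count and a rank one update deal with all other modes. No graph
theoretic criterion for fixed modes or controllability is assumed. With ties
broken arbitrarily, the worst case ratio of the algorithm is exactly $1+H_n$,
where $H_n$ is the harmonic number. Hence the originally stated ratio $2\ln n$
is valid precisely for $n\geqslant 6$. The known hardness of set cover, quoted
only for the lower bound, excludes ratio $(1-\epsilon)\ln n$ in polynomial time
for every fixed $\epsilon>0$, unless P~=~NP.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bA\in\{\star,0\}^{n\times n}$, $\bB\in\{\star,0\}^{n\times m}$ and
$\bC\in\{\star,0\}^{\ell\times n}$ be the zero patterns of a system
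$\dot x=Ax+Bu$, $y=Cx$. A \emph{realization} replaces each $\star$ by a real
number, called a \emph{free entry}. A \emph{selection} $(\I,\J)$ retains the
columns $\I$ of $\bB$ and the rows $\J$ of $\bC$, giving patterns $\bB_\I$ and
$\bC_\J$. Feedback is \emph{complete} throughout: the gain $K$ may be any real
$|\I|\times|\J|$ matrix.

\begin{defn}\label{def:sfm}
A \emph{fixed mode} of $(A,B,C)$ is a complex number that is an eigenvalue of
$A+BKC$ for every $K$. A selection $(\I,\J)$ has \emph{no structurally fixed
modes} (SFMs) if some realization of $(\bA,\bB_\I,\bC_\J)$ has no fixed mode.
\end{defn}

The set of selections with no SFMs is denoted by $\K$ and is assumed non-empty.
Input $i$ costs $p_u(i)\geqslant0$ and output $j$ costs $p_y(j)\geqslant0$.
Costs of sets are sums, and $p(\I,\J)=p_u(\I)+p_y(\J)$.

\begin{prob}\label{prob:one}
Minimize $p(\I,\J)$ over $(\I,\J)\in\K$.
\end{prob}

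Let $p^\star$ be the minimum, and let $H_n=1+\frac12+\dots+\frac1n$.
Moothedath, Chaporkar and Belur \cite{MCB} gave a polynomial time algorithm for
approximating Problem~\ref{prob:one}, recalled below as
Algorithm~\ref{alg:main}. We prove their main theorem in the following form.

\begin{thm}\label{th:main}
Suppose that feedback is complete, costs are non-negative and
$\K\neq\emptyset$. Every output $(\I_a,\J_a)$ of Algorithm~\ref{alg:main}
satisfies
\begin{itemize}
\item[i)] $(\I_a,\J_a)\in\K$, and
\item[ii)] $p(\I_a,\J_a)\leqslant(1+H_n)\,p^\star$, which is at most
$(2\ln n)\,p^\star$ when $n\geqslant6$.
\end{itemize}
Further, if $\mathrm{P}\neq\mathrm{NP}$ and $0<\epsilon<1$ is fixed, then no
polynomial time algorithm approximates Problem~\ref{prob:one} within
$(1-\epsilon)\ln n$ for all large $n$. Algorithm~\ref{alg:main} is then order
optimal, and its leading constant is optimal too.
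\end{thm}

The wording differs from \cite[Theorem~1]{MCB} in two places. First, the ratio
is stated there as $2\log n$ with no condition on $n$. The bound $1+H_n$ is
stronger for $n\geqslant6$, and Theorem~\ref{th:tight} gives counterexamples to
the ratio $2\ln n$ for each $n\leqslant5$. Second, the lower bound is written
there as $(1-o(1))\log n$, the customary abbreviation of Feige's threshold
\cite{Fei}. We spell out the natural logarithm, the quantifier and the
complexity assumption. The assumption used here is weaker than Feige's.

Section~\ref{sec:prelim} fixes notation and reviews earlier work.
Section~\ref{sec:char} determines which selections have no SFMs.
Section~\ref{sec:main} states the algorithm and proves Theorem~\ref{th:main}.
Section~\ref{sec:cases} treats diagonal and small systems, and
Section~\ref{sec:conclu} concludes.

\section{Preliminaries, Existing Results and Related Work}\label{sec:prelim}

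We begin with the two graphs on which the algorithm runs, and then place the
proof among earlier results.

\subsection{Preliminaries and Existing Results}

The \emph{state digraph} has vertices $x_1,\dots,x_n$ and an edge $x_j\to x_i$
whenever $\bA_{ij}=\star$.

\begin{defn}
A strongly connected component of the state digraph is a \emph{source} if no
edge enters it from outside, and a \emph{sink} if no edge leaves it. Input $j$
\emph{covers} a component if $\bB_{ij}=\star$ for some $x_i$ in it. Output $j$
\emph{covers} it if $\bC_{ji}=\star$ for some $x_i$ in it.
\end{defn}

Sources and sinks are called non-top linked and non-bottom linked components in
\cite{MCB}. Every state can be reached from a source. Transposing $\bA$
exchanges sources and sinks.

The closed loop is described by the square matrix
\begin{equation}\label{eq:L}
L=\begin{bmatrix}A&B&0\\0&-\Id&K\\C&0&-\Id\end{bmatrix}.
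\end{equation}
Its kernel is given by $y=Cx$, $u=Ky$ and $(A+BKC)x=0$. So $L$ is nonsingular
exactly when $A+BKC$ is.

Let $\B$ be the bipartite graph of the pattern of $L$, with all inputs and
outputs present. Its vertices are the rows $x_i',u_i',y_i'$ and the columns
$x_i,u_i,y_i$. Its edges are the positions not forced to be zero. A feedback
edge $(u_i',y_j)$ costs $p_u(i)+p_y(j)$, and other edges cost nothing. A perfect
matching $M$ of $\B$ \emph{uses} the inputs and outputs
\begin{align*}
\I(M)&=\{i:(u_i',u_i)\notin M\},\\
\J(M)&=\{j:(y_j',y_j)\notin M\}.
\end{align*}
Equivalently, $u_i$ or $y_j'$ is matched to a state. The vertices $u_i'$ with
$i\in\I(M)$ and $y_j$ with $j\in\J(M)$ are exactly the ends of the feedback
edges in $M$. Hence the cost of $M$ is
\begin{equation}\label{eq:cost}
c(M)=p(\I(M),\J(M)).
\end{equation}

We use two basic facts about algebraic independence. There are arbitrarily many
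real numbers that are algebraically independent over $\Q$. A field generated
over a field $F$ by $s$ elements cannot contain $s+1$ elements that are
algebraically independent over $F$.

In the \emph{set cover} problem one must cover a finite universe with as few
members of a given family as possible. The next result is needed only for the
last assertion of Theorem~\ref{th:main}, where it plays the role that
\cite{Fei} plays in \cite{MCB}.

\begin{prop}[{\cite[Corollary~1.5]{DS}}]\label{prop:DS}
For every fixed $0<\epsilon<1$, approximating set cover within
$(1-\epsilon)\ln N$ on instances of size $N$ is NP-hard.
\end{prop}

\subsection{Related Work}

Fixed modes go back to Wang and Davison \cite{WD}. Pichai, Sezer and
\v{S}iljak \cite{PSS} characterized SFMs through components and disjoint cycles
of the closed loop digraph. The graph $\B$ and the NP-hardness of
Problem~\ref{prob:one} come from \cite{PKP}, and the link between input
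selection and set cover appears in \cite{PKA}. Polynomially solvable cases of
input selection are studied in \cite{Zha}.

The closest work is \cite{MCB}. Its proof quotes the criterion of \cite{PSS} and
sets up three auxiliary optimization problems. It then relates them to set cover
and matching and recombines them, using eight lemmas and four intermediate
theorems. We retain from \cite{MCB} the algorithm, the comparison of each stage
with the optimum, and the diagonal instance for hardness.

Our three lemmas are known as statements, and all are proved here.
Lemma~\ref{lem:count} is the part of Lin's theorem \cite{Lin,SP} that concerns
nonzero modes, in the eigenvector form of Hautus \cite{Hau}. The Hautus test is
applied to structured systems in a different way in \cite{BS}. Algebraically
independent entries are a standard device \cite{Mur}, and our count is in the
spirit of the dimension count for pairs of a matrix and an eigenvector in
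\cite{OS}. Lemma~\ref{lem:char} is the case of \cite{PSS} with complete
feedback, in the matching form of \cite{PKP,MCB}. Its proof uses the link
between determinants and matchings \cite{Edm}. Its rank one step proves the
classical fact that a controllable and observable mode is not fixed under
complete feedback. Lemma~\ref{lem:greedy} is the textbook form of Chv\'atal's
bound \cite{Chv}, whose standard tight example is adapted in
Section~\ref{sec:cases}.

This paper contributes the following.

\noindent$\bullet$ A proof of Theorem~\ref{th:main} in which a short direct
argument replaces the criterion of \cite{PSS}. The closed loop digraph, its
cycle families, the auxiliary problems and their equivalences are not needed.

\noindent$\bullet$ The exact worst case ratio $1+H_n$ of the algorithm, with
ties broken arbitrarily.

\section{Characterizing Input-Output Sets with No Structurally Fixed Modes}
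\label{sec:char}

The main observation is a count. Take a left eigenvector with $s$ nonzero
coordinates and a nonzero eigenvalue. Together they carry $s$ parameters, but
being orthogonal to every input would make them satisfy $s+1$ equations.

\begin{lem}\label{lem:count}
Let $\I$ cover every source, and let $(A,B)$ realize $(\bA,\bB_\I)$ with free
entries algebraically independent over $\Q$. If $w^TA=\lambda w^T$ with
$0\neq w\in\mathbb{C}^n$ and $\lambda\neq0$, then $w^TB\neq0$.
\end{lem}

\begin{proof}
Suppose instead that
\begin{equation}\label{eq:w}
w^T\,[\,A\;\;B\,]=[\,\lambda w^T\;\;0\,].
\end{equation}
Let $S$ be the set of states where $w$ is nonzero, put $s=|S|$, and scale one
coordinate of $w$ to $1$.

At least $s+1$ columns of $[\,A\;\;B\,]$ have a free entry in a row of $S$. The
$s$ columns of $A$ indexed by $S$ do, since $\lambda w_j\neq0$ for them. If an
edge enters $S$ from outside, its tail gives one more column of $A$. If not, $S$
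contains a source, and an input covering it gives a column of $B$.

Mark one such entry in each of these $s+1$ columns, and let $F$ be the field
generated over $\Q$ by the unmarked free entries. The marked entries are
algebraically independent over $F$. Each has a nonzero coefficient in the
equation \eqref{eq:w} for its own column, so solving for it shows that it lies
in $F(\lambda,w)$. But this field is generated over $F$ by $s$ elements, namely
$\lambda$ and $s-1$ coordinates of $w$. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:char}
A selection $(\I,\J)$ belongs to $\K$ if and only if
\begin{itemize}
\item[a)] $\I$ covers every source and $\J$ covers every sink, and
\item[b)] some perfect matching $M$ of $\B$ has $\I(M)\subseteq\I$ and
$\J(M)\subseteq\J$.
\end{itemize}
\end{lem}

\begin{proof}
Form $L$ as in \eqref{eq:L} from the selected inputs and outputs only. A
matching in b) contains the diagonal edge of every unselected input and output.
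So b) says that the pattern of this $L$ has a perfect matching.

\noindent\textbf{Only-if part:} Take a realization with no fixed mode. If a
source $S$ were uncovered, the rows $S$ of $A+BKC$ would equal those of $A$ and
vanish outside the columns $S$. The eigenvalues of the block $A_{SS}$ would then
be fixed. Transposition gives the same for sinks, so a) holds. Since $0$ is not
fixed, $\det L\neq0$ for some $K$. A nonzero term of this determinant gives b).

\noindent\textbf{If part:} Choose the free entries of $A,B,C$ and the entries of
a gain $K_0$ to be real and algebraically independent over $\Q$. Distinct
perfect matchings contribute distinct monomials to $\det L$, because a
permutation is determined by its off-diagonal positions. By b), $\det L\neq0$ at
$K=K_0$. Thus $0$ is not a fixed mode.

Now let $\lambda\neq0$, and choose a real $K$ for which
$T=A+BKC-\lambda\,\Id$ has a kernel of least dimension. Suppose that $w^TT=0$
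and $Tv=0$ with $w,v\neq0$. If $w^TB=0$, then $w^TA=\lambda w^T$, contrary to
Lemma~\ref{lem:count}. So $w^Tb_i\neq0$ for some column $b_i$ of $B$. The same
argument for $(A^T,C^T)$ gives a row $c_j$ of $C$ with $c_jv\neq0$.

Adding $1$ to $K_{ij}$ changes $T$ to $T+b_ic_j$. If $(T+b_ic_j)z=0$, then
multiplying by $w^T$ gives $c_jz=0$, and hence $Tz=0$. The new kernel therefore
lies in the old one and omits $v$, contrary to the choice of $K$. So $T$ is
nonsingular and $\lambda$ is not a fixed mode.
\end{proof}

\section{Approximating Minimum Cost Input-Output Selection}\label{sec:main}

Algorithm~\ref{alg:main} is the three stage algorithm of \cite{MCB} with its
subroutines written out. As there, no rule for ties is imposed. Each stage is a
standard polynomial time computation.

\begin{algorithm}[ht]
\caption{The selection algorithm of \cite{MCB}}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Patterns $\bA,\bB,\bC$ and costs $p_u,p_y$
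\Statex \textbf{Output:} A selection $(\I_a,\J_a)$
\State Start with $\I_g=\emptyset$. While a source is uncovered, consider the
inputs that cover a new source, and add to $\I_g$ one of least cost per newly
covered source.
\State Build $\J_g$ in the same way from outputs and sinks.
\State Compute a cheapest perfect matching $M$ of $\B$.
\State $\I_a\gets\I_g\cup\I(M)$ and $\J_a\gets\J_g\cup\J(M)$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:greedy}
If $\I$ covers every source, then $p_u(\I_g)\leqslant H_n\,p_u(\I)$. If $\J$
covers every sink, then $p_y(\J_g)\leqslant H_n\,p_y(\J)$.
\end{lem}

\begin{proof}
Suppose that $t$ sources remain. Since $\I$ covers them, some member of $\I$
costs at most $p_u(\I)/t$ per new source. If the greedy choice covers $k$ new
sources, its cost is therefore at most
\[
\frac kt\,p_u(\I)\leqslant
\Big(\frac1t+\frac1{t-1}+\dots+\frac1{t-k+1}\Big)p_u(\I).
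\]
Sum over the steps, noting that $t\leqslant n$ at the start. The proof for
outputs is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:char} to an optimal selection. It covers all sources and
sinks, and by \eqref{eq:cost} it gives a perfect matching of cost at most
$p^\star$. In particular, all three stages succeed. Their union satisfies a) and
b) by construction, which proves i).

By Lemma~\ref{lem:greedy} and \eqref{eq:cost},
\[
p(\I_a,\J_a)\leqslant p(\I_g,\J_g)+c(M)\leqslant H_n\,p^\star+p^\star.
\]
The difference $2\ln n-(1+H_n)$ increases with $n$, as $\ln(1+1/n)>1/(n+1)$. It
is positive at $n=6$, where $1+H_6=3.45<2\ln6$. This proves ii).

For the lower bound, take sets $S_1,\dots,S_m$ with union $\{1,\dots,n\}$. Let
$\bA$ have stars exactly on the diagonal, and let $\bB_{ij}=\star$ exactly when
$i\in S_j$. Each input costs $1$. A single output of cost $0$ senses all states.
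Every state is a source and a sink, and the diagonal matching uses no input or
output. By Lemma~\ref{lem:char}, $\K$ consists of the pairs $(\I,\{1\})$ for
which $\{S_j:j\in\I\}$ is a cover, and such a pair costs $|\I|$. So any
approximation ratio for Problem~\ref{prob:one} is also achieved for set cover.
Here $n$ is at most the size of the set cover instance, and instances with
bounded $n$ can be solved exactly by enumeration. Proposition~\ref{prop:DS}
gives the lower bound. Optimality follows because $1+H_n\leqslant\ln n+2$.
\end{proof}

\section{Special Cases}\label{sec:cases}

This section is not needed for Theorem~\ref{th:main}. It shows that neither the
factor $1+H_n$ nor the range $n\geqslant6$ can be improved for the algorithm as
specified.

\subsection{Diagonal Systems}

\begin{thm}\label{th:tight}
For every $n\geqslant1$ there is an instance with diagonal $\bA$ and $p^\star=1$
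on which Algorithm~\ref{alg:main}, for some resolution of ties, returns a
selection of cost $1+H_n$.
\end{thm}

\begin{proof}
Let $\bA_{ii}=\star$ for $i<n$, with all other entries zero. Input $u_0$ acts on
all states and costs $1$. For $1\leqslant i\leqslant n$, input $u_i$ acts only
on $x_i$ and costs $1/(n-i+1)$. One output $y_1$ of cost $0$ senses all states.

The edges $(x_n',u_0)$, $(u_0',y_1)$ and $(y_1',x_n)$, completed by diagonal
edges, form a perfect matching $M$ of cost $1$. The only neighbours of $x_n'$
are $u_0$ and $u_n$, and both cost $1$. Hence $M$ is a cheapest perfect
matching, and Lemma~\ref{lem:char} gives $p^\star=1$, attained by $u_0$ and
$y_1$. The greedy stage may choose $u_1,\dots,u_n$ in this order, since at step
$i$ the input $u_i$ ties with $u_0$ for the best ratio. All inputs are then
selected, at cost $1+H_n$.
\end{proof}

\subsection{Systems with at Most Five States}

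We have $2\ln5<3.22<3.28<1+H_5$. By the monotonicity noted above,
$2\ln n<1+H_n$ for all $n\leqslant5$. Theorem~\ref{th:tight} thus shows that the
ratio $2\ln n$ fails for some outputs at each of these sizes.

Such systems can be solved exactly instead. A cover needs at most $n$ inputs and
a perfect matching uses at most $n$, and likewise for outputs. By
Lemma~\ref{lem:char}, some optimal selection has at most $2n$ inputs and $2n$
outputs. For $n\leqslant5$, all these selections can be tested in polynomial
time.

\section{Conclusion}\label{sec:conclu}

For complete feedback and non-negative costs, the guarantee of Moothedath,
Chaporkar and Belur follows from the definition of a fixed mode by a parameter
count, a determinant, a rank one update and a harmonic sum. With arbitrary ties,
their algorithm has worst case ratio exactly $1+H_n$, which is at most $2\ln n$
precisely when $n\geqslant6$. Unless P~=~NP, no polynomial time algorithm
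improves the leading term $\ln n$ by a constant factor.

\end{document}
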